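# Gap Conditions for Information Criterion-Based Rank Estimators: Ranks and Search Ranges Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morimoto, Hung and Huang characterized the selection consistency of AIC, BIC, GIC and six criteria of Bai and Ng by two gap conditions. Their theorem assumes a fixed rank $r_0$ and a search over $q=o(p)$ candidates, where $p$ is the dimension. This article lets both $r_0$ and $q$ grow proportionally to $p$, under a finite fourth moment and with no upper bound on the signal eigenvalues. We obtain gap conditions for all nine criteria and show that they are sharp, apart from boundary cases and one case for GIC.

The classical conditions survive for every $r_0=o(p)$ in the case of AIC, GIC and the PC criteria, but only for $r_0=o(p/\ln n)$ in the case of BIC and the IC criteria. At proportional rank, the latter need polynomially large signals. For white noise and $p/n\to c<1$, we also prove that AIC and GIC remain strongly consistent when all $p$ ranks are searched.

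## 1. Introduction

### 1.1. Background

A factor model gives an observation $x_i\in\mathbb R^p$ the covariance matrix $\Sigma=BB^\top+D$, a signal part of low rank plus a noise part. An information criterion estimates the number $r_0$ of signal eigenvalues from $n$ observations by minimizing a penalized measure of fit over the ranks $0,\dots,q$. For $p/n\to c\in(0,\infty)$, earlier work falls into three groups.

1. **Fixed rank.** Bai, Choi and Fujikoshi [2] found gap conditions for AIC and BIC under white noise. Hung, Huang and Ing [9] introduced GIC and allowed general noise. Morimoto, Hung and Huang [11] unified these results with the criteria of Bai and Ng [1]. Modified penalties are studied in [6], and Drton, McCormack and Windisch [7] treat BIC and the singular BIC for white noise and $c<1$.
2. **Growing rank.** Hu, Zhang, Guo and Zhu [8] prove weak consistency for a family containing AIC and BIC, with $q=o(p)$. They require $r_0=o(n^{1/3})$ for Gaussian data and $r_0=o(n^{1/4})$ under a finite fourth moment. Li, Li and Shi [10] give sufficient conditions for criteria of Bai–Ng type with a growing number of factors.
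3. **Large search range.** In the spiked Wigner model, Mukherjee [12] handles proportionally large candidates by an integral over the limiting spectrum. As we recall it, [2] raises the question of whether $q=o(p)$ can be dropped for AIC in the covariance model.

### 1.2. Purpose and contributions

We remove the restrictions on $r_0$ and $q$ from the unified theorem of [11]. Its conditions compare the true model with its two neighbors. This is no longer enough, because a criterion can prefer $r_0$ to $r_0\pm1$ and still prefer a distant rank to $r_0$.

- **A selection consistency theorem.** Theorem 1 covers all nine criteria with $r_0/p\to\alpha\ge0$ and $q/p\to\theta\ge\alpha$. Bounded and diverging signal eigenvalues may be mixed.
- **The reach of the classical conditions.** Corollaries 1 and 2 show where these conditions fail and give the thresholds that replace them. The PC and IC criteria, which have identical conditions in [11], separate once $r_0$ is of order $p/\ln n$.
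- **Unrestricted search.** Theorem 2 removes the assumption $q=o(p)$ for AIC and GIC under white noise with $c<1$.

### 1.3. Organization

Section 2 reviews random matrix theory (RMT) and defines the rank. Section 3 recalls the estimators. Section 4 states the main theorem, Section 5 evaluates its conditions, and Section 6 concludes. The proofs are in Appendices A and B.

### 1.4. Terms and notations

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$. Those of $S=(n-1)^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ are $\ell_1\ge\dots\ge\ell_p$. We set $\lambda_0=\ell_0=\infty$ and
$$T_r=\sum_{j>r}\ell_j,\qquad s_r=\frac{T_r}{p-r},\qquad g(u)=u-1-\ln u .$$
The empirical spectral distribution of a matrix $A$ is $F^A$. An estimator $\hat r$ is *strongly consistent* if, almost surely, $\hat r=r_0$ for all large $n$. The letters $C$ and $\delta$ denote positive constants that may change from line to line.

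## 2. RMT fundamentals and the concept of rank

### 2.1. Review of RMT

We assume the following.

- **(A1)** $x_i=\mu+\Sigma^{1/2}z_i$ with $\Sigma$ nonrandom, and $p/n\to c\in(0,\infty)$. The matrix $Z=[z_1,\dots,z_n]$ is the $p\times n$ corner of an infinite i.i.d. array with mean $0$, variance $1$ and finite fourth moment.
- **(A2)** $F^\Sigma\to H$ weakly on $[0,\infty]$, and the restriction of $H$ to $[0,\infty)$ has bounded support.

An atom of $H$ at infinity represents proportionally many diverging eigenvalues. For $l\notin\operatorname{supp}H$ define
$$\psi(l)=l\Big\{1+c\int\frac{t}{l-t}\,dH(t)\Big\},\qquad \psi'(l)=1-c\int\frac{t^2}{(l-t)^2}\,dH(t),$$
where $t/(l-t)=-1$ at $t=\infty$. For $l>0$ one has $\psi(l)\ge l\psi'(l)$.

We use four published facts. They require (A1) and $F^\Sigma\to H$ with $H\{\infty\}=0$.

- **(R1)** [16] $\|ZZ^\top/n\|\to(1+\sqrt c)^2$ a.s.
- **(R2)** [14] $F^S$ converges a.s. to the generalized Marchenko–Pastur law $F=F_{c,H}$, which has the same mean as $H$. For $z\in\mathbb C^+$, the transform $\underline m(z)=-(1-c)/z+c\int(t-z)^{-1}dF(t)$ is the unique solution in $\mathbb C^+$ of $z=\psi(-1/\underline m)$.
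- **(R3)** [15] $F$ has a continuous density on $(0,\infty)$, and $F\{0\}=\max(H\{0\},1-1/c)$. If $0<l\notin\operatorname{supp}H$ and $\psi'(l)>0$, then $\psi(l)\notin\operatorname{supp}F$ and $\underline m(\psi(l))=-1/l$. Conversely, if $0<x\notin\operatorname{supp}F$ and $\underline m(x)=-1/l<0$, then $l\notin\operatorname{supp}H$ and $\psi'(l)>0$.
- **(R4)** [3] Let $\|\Sigma\|$ be bounded. Suppose that $l>0$, $\psi'(l)>0$, and a neighborhood of $l$ contains no eigenvalue of $\Sigma$ for large $p$. Then a.s., for large $n$, the matrix $\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/n$ has no eigenvalue in a fixed neighborhood of $\psi(l)$, and has as many eigenvalues above $\psi(l)$ as $\Sigma$ has above $l$.

If $h=H\{\infty\}<\min(1,1/c)$, let $H'$ be $H$ conditioned on $[0,\infty)$ and put $c'=c(1-h)/(1-ch)$. We then define
$$F=h\,\delta_\infty+(1-h)\,\mathrm{Law}\{(1-ch)T\},\qquad T\sim F_{c',H'}.\tag{1}$$
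Since $\psi=(1-ch)\psi_{c',H'}$, fact (R3) holds for this $F$ too. Lemma 1 shows that $F^S\to F$.

### 2.2. Definition of rank

The rank $r_0\ge1$ is an index at which the spectrum splits identifiably.

- **(A3)** $\lambda_{r_0+1}\to\lambda_-$ and $\lambda_{r_0}\to\lambda_+\in(\lambda_-,\infty]$, and $\psi'>0$ somewhere in $(\lambda_-,\lambda_+)$.

It follows that $r_0/p\to\alpha=H([\lambda_+,\infty])$. The function $\psi'$ is concave on $(\lambda_-,\lambda_+)$, so the set where it is positive there is an interval $(l_-,l_+)$. Put
$$b=\lim_{l\downarrow l_-}\psi(l),\qquad a=\lim_{l\uparrow l_+}\psi(l)\in(b,\infty].$$
These turn out to be the limits of $\ell_{r_0+1}$ and $\ell_{r_0}$. In the setting of [11], $a=\psi(\lambda_+)$ and $b$ is the right edge of $F$.

The search range is limited only by the rank of the data. Let $\bar\theta=\min(1-H\{0\},1/c)$.

- **(A4)** $r_0<q<p$ and $q/p\to\theta<\bar\theta$. For AIC, BIC and GIC we also allow $\theta=1$, provided that $c<1$, $\alpha<1$ and $\liminf\lambda_p>0$.

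## 3. Review of information criterion-based estimators

Each estimator minimizes a criterion $\mathcal C(r)$ over $0\le r\le q$. We rescale the criteria and omit terms that do not depend on $r$.

### 3.1. AIC, BIC and GIC

Put $D(r)=\sum_{j\le r}\ln\ell_j+(p-r)\ln s_r$ and $d_r=pr-r(r-1)/2$. The three criteria are, in order,
$$D(r)+\frac2n d_r,\qquad D(r)+\frac{\ln n}{n}d_r,\qquad D(r)+\frac2n(d_r+\xi_r+\chi_r),$$
where
$$\xi_r=\sum_{j\le r}\sum_{m>r}\frac{\ell_m(\ell_m/s_r-1)}{\ell_j-\ell_m},\qquad \chi_r=\frac{\sum_{m>r}\ell_m^2}{(p-r)s_r^2}.$$
The last penalty is that of [9], rearranged. We set $\xi_r=\infty$ if $\ell_r=\ell_{r+1}$.

### 3.2. Bai and Ng's criteria

The criterion $\mathrm{PC}_i$ is $T_r/s_q+r\beta_i$, and $\mathrm{IC}_i$ is $p\ln T_r+r\beta_i$, where
$$\beta_1=\Big(1+\frac pn\Big)\ln\frac{np}{n+p},\qquad \beta_2=\Big(1+\frac pn\Big)\ln(n\wedge p),\qquad \beta_3=\frac{p\ln(n\wedge p)}{n\wedge p}.$$
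Write $\nu=\lim\beta_i/\ln n$, which equals $1+c$, $1+c$ and $1\vee c$ respectively. For BIC put $\nu=c$.

## 4. Main result: selection consistency for general rank and search range

For $r\ne r_0$ let
$$Q_r=\frac{\mathcal C(r)-\mathcal C(r_0)}{r_0-r}.$$
The true rank is the unique minimizer exactly when $Q_r>0$ for $r<r_0$ and $Q_r<0$ for $r>r_0$. We attach to each criterion two nonrandom numbers $L^+$ and $L^-$ that govern these signs. Write
$$F(x)=F([0,x]),\qquad s(x)=\frac1{F(x)}\int_{[0,x]}t\,dF(t),\qquad \sigma=s(b),$$
and let $\sigma_\theta$ be the value of $s(x)$ where $F(x)=1-\theta$.

**AIC and GIC.** Let $\iota=0$ for AIC and $\iota=1$ for GIC. For $b\le x\le a$ define the local gap function
$$L(x)=g(x/\sigma)-2c(1-\alpha)-2c\iota\,\eta(x),\qquad L(\infty)=\infty,$$
$$\eta(x)=\int_{[0,b]}\frac{t(t/\sigma-1)}{x-t}dF(t)-\Big(\frac x\sigma-1\Big)\int_{[a,\infty)}\Big\{\frac{x}{u-x}-\int_{[0,b]}\frac{t^2\,dF(t)}{(1-\alpha)\sigma(u-t)}\Big\}dF(u).$$
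For finite $x$ with $F(x)\ne1-\alpha$ define the averaged gap function
$$\bar L(x)=\frac{\Phi(x)-\Phi(b)}{F(x)-F(b)},$$
where, with an oriented first integral,
$$\Phi(x)=\int_x^b\ln t\,dF(t)+F(x)\ln s(x)-cF(x)^2+2c\iota X(x),$$
$$X(x)=\iint_{t\le x<u<\infty}\frac{t(t/s(x)-1)}{u-t}\,dF(t)\,dF(u).$$
With $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, set
$$L^+=L(a)\wedge\inf_{F(x)>1-\alpha}\bar L(x),\qquad L^-=L(b)\vee\sup_{1-\theta<F(x)<1-\alpha}\bar L(x).$$

**BIC and the ICs.** Let $Q_r^\Sigma$ be $Q_r$ computed from the $\lambda_j$ in place of the $\ell_j$. Set
$$L^+=\liminf_{n\to\infty}\ \min_{r<r_0}\frac{Q_r^\Sigma}{\ln n},\qquad L^-=-\infty.$$
For the ICs this reads
$$L^+=\liminf_{n\to\infty}\min_{1\le k\le r_0}\frac{p}{k\ln n}\ln\Big(1+\frac{\lambda_{r_0-k+1}+\dots+\lambda_{r_0}}{\lambda_{r_0+1}+\dots+\lambda_p}\Big)-\nu .$$

**The PCs.** If $\alpha>0$ and $\lambda_+=\infty$, assume also that $F^{\Sigma/\lambda_{r_0}}$ converges to some $H^\circ$ on $[0,\infty]$, and put $a^\circ=\sup_{0<l<1}\psi_{c,H^\circ}(l)$. Otherwise put $a^\circ=1$. Set
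$$L^+=\liminf_{n\to\infty}\frac{a^\circ\lambda_{r_0}}{\sigma_\theta\ln n}-\nu,\qquad L^-=-\infty .$$

**Theorem 1 (Selection consistency).** *Assume (A1)–(A4), and let $\hat r$ be any of the nine estimators.*

1. *If $L^+>0$ and $L^-<0$, then $\hat r$ is strongly consistent.*
2. *If $L^+<0$ or $L^->0$, then $\liminf_n\Pr(\hat r=r_0)=0$. For GIC, the alternative $L^->0$ is asserted only when $\theta>\alpha$.*

For BIC and the ICs, the theorem says that the sample criterion succeeds when the same criterion, applied to $\Sigma$ itself, succeeds with a margin. This holds even though the sample eigenvalues are biased at first order when $\alpha>0$.

*Remark.* For logarithmic penalties our margin is on the scale $\ln n$, whereas the arXiv version of [11] states a margin of order one. The latter needs rates of convergence that are not assumed there. For example, take Gaussian data with
$$\Sigma=\operatorname{diag}(\lambda_1,1,\dots,1),\qquad p=\lfloor n\{c+(\ln n)^{-1/2}\}\rfloor,\qquad \lambda_1=c\ln n+(\ln n)^{1/4}.$$
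Then $g(\psi(\lambda_1))-c\ln n\to\infty$. Yet (6) below gives $D(0)-D(1)\le\ell_1/s_1=\lambda_1+O_P(1)$, which falls short of the penalty $(p/n)\ln n$. So BIC is inconsistent.

## 5. Analytical studies

### 5.1. Study I: how far the classical gap conditions reach

When $\alpha=0$, write $\mu_H=\int t\,dH$ and, as in [9], $\kappa(u)=c(u-1)\int t(\mu_Hu-t)^{-1}dF(t)$.

**Corollary 1.** *Suppose that $r_0<q=o(p)$.*

1. *For AIC and GIC, $L^+=L(a)$ and $L^-=L(b)$. Here $L(x)=g(x/\mu_H)-2c$ for AIC, and $L(x)=g(x/\mu_H)-2\kappa(x/\mu_H)$ for GIC.*
2. *For the PCs, $L^+=\liminf\lambda_{r_0}/(\mu_H\ln n)-\nu$.*
3. *The formula in part 2 also holds for BIC and the ICs if $r_0=o(p/\ln n)$.*

These are the conditions of [11], with the margin just discussed. The next result shows that the restrictions on $r_0$ in parts 2 and 3 cannot be weakened.

**Corollary 2.** *Suppose that $\lambda_1=\dots=\lambda_{r_0}=\lambda\to\infty$.*

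1. *Let $r_0\ln n/p\to\tau\in(0,\infty)$ and $\lambda/(\mu_H\ln n)\to y\in(0,\infty)$. For BIC and the ICs, $L^+=\tau^{-1}\ln(1+\tau y)-\nu$. The threshold for $y$ is therefore $(e^{\nu\tau}-1)/\tau>\nu$.*
2. *Let $\alpha>0$ and $\ln\lambda/\ln n\to\gamma\in(0,\infty)$. The threshold for $\gamma$ is*
$$\nu\alpha\quad\text{for the ICs},\qquad \frac{c\alpha(2-\alpha)}{2(1-\alpha)}\quad\text{for BIC}.$$
3. *For the PCs, the threshold for $\lambda/\ln n$ is $\nu\sigma_\theta(1-\sqrt{c\alpha})^{-2}$.*

At proportional rank, AIC can fail by overestimation, however strong the signals are. Take white noise, $\lambda_{r_0}\to\infty$ and $c=1$. By (1), $b/\sigma=4$, so $L(b)=3-2\ln2-2(1-\alpha)$. Hence AIC is inconsistent for
$$\alpha>\ln2-\tfrac12\approx0.193 .$$
It is strongly consistent for smaller $\alpha$ when $\theta=\alpha$.

### 5.2. Study II: searching all ranks

The averaged condition does not follow from the local one. If $c>1$, then for AIC $\Phi(x)\to-\infty$ as $F(x)\downarrow F\{0\}$. So AIC fails whenever $\theta$ is close enough to $\bar\theta$. For white noise and $c<1$, by contrast, a full search costs nothing.

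**Theorem 2.** *Assume (A1) and (A3), with $c<1$, $r_0=o(p)$ and $\lambda_{r_0+1}=\dots=\lambda_p=1$. If AIC or GIC satisfies its first gap condition $L(a)>0$, then it is strongly consistent for every $q$ with $r_0\le q\le p-1$.*

## 6. Concluding discussions

At proportional rank, the nine criteria require three different orders of signal strength. AIC and GIC can succeed with bounded signals, the PCs need logarithmic signals, and BIC and the ICs need polynomial ones.

Two cases remain undecided here. One is the boundary $L^+=0$ or $L^-=0$. The other is the necessity of the second condition for GIC when $q-r_0=o(p)$, which involves the spacings of individual noise eigenvalues. For fixed rank this necessity is stated in [9, Theorem 7].

## Appendix A. Proof of the selection consistency theorem

### A.1. Lemmas

Let $W$ be the centered sample covariance matrix of the $z_i$. Let $W_k$ be its leading $k\times k$ block in the eigenbasis of $\Sigma$. By (R1), $\|W\|$ is a.s. bounded. The $\ell_j$ are the eigenvalues of $W^{1/2}\Sigma W^{1/2}$, so they are monotone in $\Sigma$ and satisfy $\ell_j\le\|W\|\lambda_j$.

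The first lemma locates eigenvalues through exact separation, as in [5]. The effect of centering has also been studied in [13].

**Lemma 1.** *Assume (A1), and let $F^\Sigma\to H$ on $[0,\infty]$ with $H\{\infty\}<\min(1,1/c)$. Let $k=k(p)$ be nonrandom. Each of the following holds a.s.*

1. *$F^S\to F$ weakly on $[0,\infty]$.*
2. *Let $0<l\notin\operatorname{supp}H$ and $\psi'(l)>0$. If $\liminf\lambda_k>l$, then $\liminf\ell_k\ge\psi(l)$. If $\limsup\lambda_k<l$, then $\limsup\ell_k\le\psi(l)$.*
3. *If $\limsup k/n<1$, then eventually $\lambda_{\min}(W_k)\ge\delta$, and hence $\ell_j\ge\delta\lambda_j$ for all $j\le k$.*
4. *Under (A3), $\ell_{r_0}\to a$. If also $\lambda_->0$, then $\ell_{r_0+1}\to b$.*

*Proof.* **Step 1: bounded $\Sigma$.** Part 1 is (R2). For part 2, only $o(p)$ eigenvalues of $\Sigma$ lie in a small interval $(l-\epsilon,l+\epsilon)$. Move them to $l-\epsilon$ for the lower bound and to $l+\epsilon$ for the upper bound. By monotonicity, we may thus assume that (R4) applies. (The degenerate case $H=\delta_0$ reduces to $\Sigma+\epsilon I$ by Weyl's inequality.)

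It remains to account for centering. Put $Y=n^{-1/2}\Sigma^{1/2}Z$, $M=Y^\top Y$, $e=n^{-1/2}\mathbf 1$ and $G=(M+t)^{-1}$ for $t>0$. We claim that
$$e^\top Ge\to\underline m(-t)\quad\text{a.s.}\tag{2}$$
By (R1), truncating and restandardizing the entries changes $Y$ by an arbitrarily small amount in operator norm. So we may assume that the entries are bounded.

Let a superscript $(i)$ denote deletion of the column $y_i$, and put $\zeta_i=y_i^\top Y^{(i)}G^{(i)}\mathbf 1$. Given $Y^{(i)}$, the variable $\zeta_i$ has mean zero and bounded moments of every order. The Schur complement formulas give
$$\sum_jG_{ij}=G_{ii}(1-\zeta_i),\qquad \mathbf 1^\top G\mathbf 1-\mathbf 1^\top G^{(i)}\mathbf 1=G_{ii}(1-\zeta_i)^2,$$
$$G_{ii}^{-1}=t+t\,y_i^\top(Y^{(i)}Y^{(i)\top}+t)^{-1}y_i .$$
By the third identity, $G_{ii}$ has conditional variance $O(1/n)$, so $E[G_{ii}\zeta_i]=O(n^{-1/2})$. The first identity then gives $E[e^\top Ge]=E[\operatorname{tr}G]/n+o(1)\to\underline m(-t)$. The second identity and Burkholder's inequality show that the fourth central moment of $e^\top Ge$ is $O(n^{-2})$. This proves (2).

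By (2) for rational $t$, the spectral measure of $M$ at $e$ converges weakly to the measure with transform $\underline m$. Put $x=\psi(l)$. By (R3) and (R4),
$$e^\top(M-x)^{-1}e\to-1/l<0.$$
The inertia formula for Schur complements now shows that the compression of $M$ to $e^\perp$ has as many eigenvalues above $x$ as $M$ does. Its nonzero eigenvalues are those of $(1-1/n)S$. This proves part 2 for bounded $\Sigma$.

**Step 2: part 3.** Enlarge $k$ so that $k/p\to\gamma>0$ with $c\gamma<1$. Apply Step 1 to the projection on the first $k$ eigenvectors. For this covariance, $\psi'(l)=1-c\gamma/(1-l)^2>0$ when $l$ is small. This bounds $\lambda_{\min}(W_k)$ from below, and the min–max principle gives the bound on $\ell_j$.

**Step 3: unbounded $\Sigma$.** Choose $K_0$ with $cH([K_0,\infty])<1$, and let $P$ project on the eigenvectors with $\lambda_j>K_0$. By part 3 and the triangle inequality,
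$$\|P\Sigma^{1/2}v\|^2\le C\|W^{1/2}P\Sigma^{1/2}v\|^2\le C(v^\top Sv+\|v\|^2).$$
For $K>K_0$, let $\Sigma_K$ have the same eigenvectors and the eigenvalues $\lambda_j\wedge K$. Let $\ell_j^K$ be its sample eigenvalues. In the eigenbasis put $v_j'=(1\vee\lambda_j/K)^{1/2}v_j$. Then
$$\Sigma_K^{1/2}v'=\Sigma^{1/2}v,\qquad \|v'\|^2\le\|v\|^2+\|P\Sigma^{1/2}v\|^2/K.$$
The min–max principle gives $\ell_j^K\ge\ell_j/\{1+C(1+\ell_j)/K\}$, and hence
$$0\le\frac1{1+\ell_j^K}-\frac1{1+\ell_j}\le\frac CK\qquad\text{for all }j.\tag{3}$$
Part 2 follows by letting $K\to\infty$, because the corresponding $\psi_K(l)$ and $\psi_K'(l)$ tend to $\psi(l)$ and $\psi'(l)$.

By (3), $F^S$ converges to the monotone limit of the laws associated with $\Sigma_K$. The limit of their transforms $\underline m_K$ is the transform of a measure on $[0,\infty)$. This measure has mass at least $1-cH([K_0,\infty])>0$, since $\ell_j\le\|W\|\lambda_j$. The limit therefore lies in $\mathbb C^+$ and solves $z=\psi(-1/\underline m)$. Uniqueness in (R2), applied to $(c',H')$, identifies the limiting law as (1).

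**Step 4: part 4.** Part 2 gives $\limsup\ell_{r_0+1}\le b$ and $\liminf\ell_{r_0}\ge a$. If $b\in\operatorname{supp}F$, part 1 gives $\ell_{r_0+1}\to b$.

Otherwise $\underline m$ is continuous at $b$, with $\underline m(b)=-1/l_-$. By (R3), $l_-\notin\operatorname{supp}H$ and $\psi'(l_-)>0$, which forces $l_-=\lambda_-$. Part 2 with $l\uparrow\lambda_-$ then gives $\liminf\ell_{r_0+1}\ge b$. The same argument applies at $a$ when $a<\infty$. ∎

In particular, $F(b)=1-\alpha$ and $F$ has no mass in $(b,a)$. Under (A4) we have $\lambda_->0$, so $\underline m(\psi(l))=-1/l$ stays bounded on $(b,a)$. Monotone convergence gives
$$\int\frac{dF(t)}{|t-b|}<\infty,\qquad \int\frac{dF(t)}{|t-a|}<\infty\quad(\text{if }a<\infty).\tag{4}$$
Thus $\eta$ is finite and continuous at every finite point of $[b,a]$.

**Lemma 2.** *Assume (A1)–(A4) with $\lambda_+=\infty$. Let $k_0=o(p)$ be nonrandom, with $1\le k_0\le r_0$. Almost surely, uniformly in $r_0-k_0<j\le r_0$,*
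$$\frac{\lambda_j}{\ell_j}=\frac1{1-c\alpha}+o(1)+O\Big(\frac{\lambda_j}{\lambda_{r_0-k_0}}\Big).\tag{5}$$

*Proof.* Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{r_0})$ and $\Omega=W_{r_0}^{-1}$. The norm of $\Omega$ is bounded by Lemma 1(3). Let $\Omega_0$ be its last $k_0\times k_0$ diagonal block, and let $\tilde\ell_j$ be the eigenvalues of $\Lambda^{1/2}W_{r_0}\Lambda^{1/2}$. Weyl's inequality gives $|\ell_j-\tilde\ell_j|\le\|W\|\lambda_{r_0+1}=O(1)$.

The numbers $1/\tilde\ell_j$ are the eigenvalues of $\Omega^{1/2}\Lambda^{-1}\Omega^{1/2}$. Replacing the first $r_0-k_0$ entries of $\Lambda^{-1}$ by zero lowers them by at most $\|\Omega\|/\lambda_{r_0-k_0}$. Hence
$$\lambda_{\min}(\Omega_0)\le\lambda_j/\tilde\ell_j\le\lambda_{\max}(\Omega_0)+\|\Omega\|\lambda_j/\lambda_{r_0-k_0}.$$

It remains to show that the extreme eigenvalues of $\Omega_0$ tend to $(1-c\alpha)^{-1}$. Consider the covariance with the same eigenvectors and with eigenvalues $p$, $1$, $0$, of multiplicities $r_0-k_0$, $k_0$, $p-r_0$. Its $\psi$-function is $(1-c\alpha)l$. By Lemma 1(2), its sample eigenvalues of index $r_0-k_0+1$ and $r_0$ tend to $1-c\alpha$. By the same replacement, their reciprocals are within $\|\Omega\|/p$ of the extreme eigenvalues of $\Omega_0$. ∎

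**Lemma 3.** *Let $r<r'$ and $s_{r'}>0$, and let $\sum_i$ run over $r<i\le r'$. Then*
$$D(r)-D(r')=\sum_ig\Big(\frac{\ell_i}{s_r}\Big)+(p-r')g\Big(\frac{s_{r'}}{s_r}\Big)=\sum_ig\Big(\frac{\ell_i}{s_{r'}}\Big)-(p-r)g\Big(\frac{s_r}{s_{r'}}\Big).\tag{6}$$
*Moreover $\xi_r\ge0$. If $\xi_r$ and $\xi_{r'}$ are finite, then*
$$\xi_{r'}-\xi_r=p\sum_i\eta_{r,r'}(\ell_i),\qquad p\,\eta_{r,r'}(x)=A(x)-(x/s_r-1)B(x),\tag{7}$$
*where*
$$A(x)=\sum_{m>r'}\frac{\ell_m(\ell_m/s_{r'}-1)}{x-\ell_m},\qquad B(x)=\sum_{j\le r}\Big\{\frac{x}{\ell_j-x}-\frac1{T_{r'}}\sum_{m>r'}\frac{\ell_m^2}{\ell_j-\ell_m}\Big\}.$$
*On $(\ell_{r'+1},\ell_r)$, the function $A$ is nonnegative and nonincreasing, and $B$ is nonnegative and nondecreasing. Hence $\eta_{r,r'}$ is nonincreasing on the part of this interval where $x\ge s_r$.*

*Proof.* Expanding $g$ gives (6). In (7), the indices $j\in(r,r']$ of $\xi_{r'}$ give the terms $A(\ell_i)$. The indices $j\le r$ give the remaining terms, because
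$$\frac1{s_{r'}}-\frac1{s_r}=\frac1{T_{r'}}\sum_i\Big(\frac{\ell_i}{s_r}-1\Big).$$
The numbers $\ell_m/s_{r'}-1$ sum to zero, while $t/(x-t)$ and $t/(x-t)^2$ increase in $t\in[0,x)$. Chebyshev's sum inequality gives $A\ge0$ and $A'\le0$, and likewise $\xi_r\ge0$. Finally, the subtracted term in $B$ is a weighted average of the numbers $\ell_m/(\ell_j-\ell_m)$, each of which is at most $x/(\ell_j-x)$. ∎

The next lemma controls the singular terms of GIC without any information on eigenvalue spacings.

**Lemma 4.** *Let $t_1\le\dots\le t_N$ and $\epsilon>0$. Put*
$$k(y)=\#\{i:t_i\le y\},\qquad E(y)=\sum_{t_i\le y<t_j}\frac1{t_j-t_i}.$$
*Then $E(y)\le(2N/\epsilon)\,k(y)$ for some $y\in[t_1,t_1+\epsilon]$.*

*Proof.* Put $\omega=2N/\epsilon$ and choose $z<t_1$ with $\sum_i(t_i-z)^{-1}=\omega$. Then
$$\int_{t_1}^{t_1+\epsilon}\frac{E(y)\,dy}{(y-z)^2}\le\sum_{i<j}\frac1{(t_i-z)(t_j-z)}\le\frac{\omega^2}2,\qquad \int_{t_1}^{t_1+\epsilon}\frac{k(y)\,dy}{(y-z)^2}\ge\omega-\frac N\epsilon=\frac\omega2 .$$
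So $E>\omega k$ cannot hold on the whole interval. ∎

### A.2. Proof of Theorem 1

Fix an outcome on which the finitely many instances of Lemmas 1 and 2 used below hold. The rest of the argument is deterministic, so we may pass to subsequences freely. Write $k=|r-r_0|$. By (A4) and Lemma 1, $s_{r_0}\to\sigma$ and $s_r\ge s_q\ge\delta$ for all $r\le q$.

#### Part I: AIC and GIC

We prove that
$$\min_{r<r_0}Q_r\to L^+,\qquad \max_{r_0<r\le q}Q_r\to L^- .\tag{8}$$
For GIC with $\theta=\alpha$, we prove only the upper bound in the second limit. These statements imply both parts of the theorem.

The term $\chi_r$ is nonnegative, and it is bounded whenever $\ell_{r+1}$ is bounded. It therefore does not affect any estimate below. Ranks with $\xi_r=\infty$ may be ignored in Steps 1–3.

**Step 1: the limiting criterion.** The density of $F$ is locally bounded on $(0,\infty)$. Hence pairs with $u-t<\epsilon$ contribute $O(\epsilon)$ to $X(x)$, locally uniformly in $x$. It follows that $\Phi$ is continuous. It is constant wherever $F$ is constant. When $\theta=1$, it extends continuously to $F(x)=0$, with $F\ln s=X=0$.

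Suppose that $r\le q$ and $\ell_{r+1}\le x_n\le\ell_r$, where $x_n\to x\in(0,\infty)$. By Lemma 1, $r/p\to1-F(x)$, and $\{\mathcal C(r)-\mathcal C(r_0)\}/p\to\Phi(x)-\Phi(b)$ for AIC.

For GIC, the gap $(b,a)$ gives $\xi_{r_0}/p^2\to X(b)$. We also have $\liminf\xi_r/p^2\ge X(x)$. To see this when $F(x)>0$, note that $s_r\to s(x)<x$. The kernel of $\xi_r$ is therefore positive near its singularity and bounded below elsewhere. Truncate it from above, apply weak convergence, and let the truncation level increase. When $F(x)=0$, use $\xi_r\ge0$. Thus, for both criteria,
$$\liminf\{\mathcal C(r)-\mathcal C(r_0)\}/p\ge\Phi(x)-\Phi(b).\tag{9}$$

**Step 2: ranks below $r_0$.** Take a sequence $r<r_0$ along which $Q_r$ is bounded above. We show that $\liminf Q_r\ge L^+$.

Apply (7) with $r'=r_0$. The spectral gap gives $A(\ell_i)\le Cp$. Since $\sum_i(\ell_i/s_r-1)\ge0$, Chebyshev's inequality gives $\sum_i(\ell_i/s_r-1)B(\ell_i)\ge0$. Hence $\xi_r-\xi_{r_0}\ge-Cpk$, and so $D(r)-D(r_0)\le Ck$. By (6),
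$$g(s_{r_0}/s_r)\le Ck/p.$$
Thus $s_r$ is bounded, and $s_r\to\sigma$ if $k=o(p)$. There are three cases.

- Suppose that $k=o(p)$, and fix $x\in(b,a)$. For $r<i\le r_0$ we have $g(\ell_i/s_r)\ge g(\ell_{r_0}/s_r)\to g(a/\sigma)$. By Lemma 3, $\eta_{r,r_0}(\ell_i)\le\eta_{r,r_0}(x)\to\eta(x)$. Inserting these in (6) and (7) and letting $x\uparrow a$ gives $\liminf Q_r\ge L(a)$.
- Suppose that $k/p$ has a positive limit and $\ell_{r+1}\to x<\infty$. Then (9) gives $\liminf Q_r\ge\bar L(x)$.
- Suppose that $k/p$ has a positive limit and $\ell_{r+1}\to\infty$. Since $s_r$ is bounded, $r/p\to h$. Choose $x$ above the finite part of $\operatorname{supp}F$, which is bounded by (A2), and put $r'=\#\{j:\ell_j>x\}$. Then $0\le r'-r=o(p)$, $D(r)\ge D(r')$ and $\xi_r\ge0=X(x)$. Again $\liminf Q_r\ge\bar L(x)$.

**Step 3: ranks above $r_0$.** We show that $\limsup Q_r\le L^-$ along every sequence with $r_0<r\le q$.

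Suppose that $k=o(p)$. Then $s_r\to\sigma$. Also $\liminf\ell_r>\sigma$, because $F((\sigma,b])>0$. Fix $x\in(b,a)$. For $r_0<i\le r$,
$$g(\ell_i/s_r)\le g(b/\sigma)+o(1),\qquad \eta_{r_0,r}(\ell_i)\ge\eta_{r_0,r}(x)\to\eta(x).$$
Using the second form of (6), then (7), and letting $x\downarrow b$, we get $\limsup Q_r\le L(b)$.

Suppose that $k/p$ has a positive limit and $\ell_{r+1}\to x$. Then $1-\theta\le F(x)<1-\alpha$. By (9) and continuity, $\limsup Q_r\le\bar L(x)\le L^-$.

**Step 4: the values $\bar L(x)$ are attained.** Fix $x$ in either of the index sets defining $L^\pm$, and take a small $\epsilon>0$. For $y\in[x,x+\epsilon]$ put $r(y)=\#\{j:\ell_j>y\}$. This is at most $q$ for large $n$.

There are $O(\epsilon^2p^2)$ pairs of eigenvalues in $[x-\epsilon,x+2\epsilon]$. A pair $(\ell_j,\ell_m)$ enters $\xi_{r(y)}$ only for $y$ in an interval of length $\ell_j-\ell_m$. Averaged over $y$, these pairs therefore contribute $O(\epsilon)$ to $\xi_{r(y)}/p^2$. Choose $y=y_n$ where their contribution is at most this average, and let $y_n\to y$.

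All other pairs in $\xi_{r(y_n)}$ are at least $\epsilon$ apart, so weak convergence applies to them. We obtain
$$\limsup\{\mathcal C(r(y_n))-\mathcal C(r_0)\}/p\le\Phi(y)-\Phi(b)+O(\epsilon).$$
Now let $\epsilon\to0$. If $F(x)>1-\alpha$, this gives $\limsup\min_{r<r_0}Q_r\le\bar L(x)$. If $F(x)<1-\alpha$, it gives $\liminf\max_{r>r_0}Q_r\ge\bar L(x)$.

**Step 5: the values $L(a)$ and $L(b)$ are attained.** Nothing is needed at $a=\infty$. For AIC, (6) gives $Q_{r_0-1}\to L(a)$ when $a<\infty$, and $Q_{r_0+1}\to L(b)$.

For GIC and $a<\infty$, apply Lemma 4 to the $N$ eigenvalues $\ell_j\le a+4\epsilon$ with $j\le r_0$. By (4), $\limsup_nN/p=o(\epsilon)$. The lemma yields $r<r_0$ with $k\le N$ and $\ell_{r+1}\le a+2\epsilon$, such that
$$\frac1{kp}\sum_{r<i\le r_0}\sum_{j\le r}\frac1{\ell_j-\ell_i}\le\frac{2N}{p\epsilon}+\frac1p\sum_{\ell_j>a+4\epsilon}\frac1{\ell_j-a-2\epsilon}.$$
Let $n\to\infty$ and then $\epsilon\to0$. By (4) and dominated convergence, the right side tends to $\int_{[a,\infty)}(u-a)^{-1}dF(u)$. The left side is the only singular term in (7), and it enters $Q_r$ with a positive coefficient. Every other term converges to its counterpart in $L(a)$. Hence $\limsup\min_{r<r_0}Q_r\le L(a)$.

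If $\theta>\alpha$, apply Lemma 4 to the $N$ numbers $-\ell_j$ with $j>r_0$ and $\ell_j\ge b-4\epsilon$. Again $\limsup_nN/p=o(\epsilon)$, so the resulting rank $r>r_0$ is at most $q$ when $\epsilon$ is small. The singular term is now $(kp)^{-1}\sum_iA(\ell_i)$. Eigenvalues $\ell_m\ge b-4\epsilon$ contribute $O(N/(p\epsilon))$ to it. By (4) and dominated convergence, the rest tends to the first integral in $\eta(b)$. Hence $\liminf\max_{r>r_0}Q_r\ge L(b)$, which completes the proof of (8).

#### Part II: logarithmic penalties never overestimate

Let $r_0<r\le q$. The gain in fit from $r_0$ to $r$ is at most

- $k\,g(\ell_{r_0+1}/s_q)$ for BIC, by (6);
- $k\,p\,\ell_{r_0+1}/T_q$ for the ICs;
- $k\,\ell_{r_0+1}/s_q$ for the PCs.

Each bound is $O(k)$. The penalty increases by at least $\delta k\ln n$; for BIC, this uses $d_r-d_{r_0}\ge k(p-r_0)/2$. Hence $\max_{r>r_0}Q_r\to-\infty$.

#### Part III: underestimation by the PCs

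Here $\min_{r<r_0}Q_r=\ell_{r_0}/s_q-\beta_i$, and $s_q\to\sigma_\theta$. If $\lambda_+<\infty$, then $\ell_{r_0}$ is bounded and $L^+=-\nu$. If $\lambda_+=\infty$, Lemma 1(4) applied to $\Sigma/\lambda_{r_0}$ gives $\ell_{r_0}/\lambda_{r_0}\to a^\circ$. Both assertions of the theorem follow.

#### Part IV: underestimation by BIC and the ICs

For $r<r_0$ write
$$\frac{Q_r}{\ln n}=\frac{\Delta_r}{k\ln n}-\nu_r .$$
Here $\nu_r$ comes from the penalty and satisfies $2\delta_0\le\nu_r\le C$ for some $\delta_0>0$. Put $p_0=p-r_0$ and $v_j=\ell_j/s_{r_0}$. With sums over $r<j\le r_0$,
$$\Delta_r=(p_0+k)\ln\frac{p_0+\sum v_j}{p_0+k}-\sum\ln v_j\quad\text{(BIC)},\qquad \Delta_r=p\ln\Big(1+\frac{\sum v_j}{p_0}\Big)\quad\text{(ICs)}.\tag{10}$$
A superscript $\Sigma$ marks the population versions.

If $\lambda_+<\infty$, then $\Delta_{r_0-1}$ and $\Delta_{r_0-1}^\Sigma$ are bounded. So $L^+<0$, and eventually $\hat r\ne r_0$. From now on let $\lambda_+=\infty$.

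**Step 1: stability of $\Delta_r$.** We have
$$\sum_j\Big|\frac{\partial\Delta_r}{\partial\ln v_j}\Big|\le\min(2p,\ 2\Delta_r+3k).\tag{11}$$
For the ICs this follows from $y/(1+y)\le\min\{1,\ln(1+y)\}$. For BIC the derivative is $v_j/\bar v-1$, where $\bar v=(p_0+\sum v_j)/(p_0+k)$. The first bound is then immediate. The second follows from $u\le2g(u)+2$ and $\sum g(v_j/\bar v)\le\Delta_r$.

By Lemma 1(3), $|\ln(v_j/v_j^\Sigma)|\le C$ for $j\le r_0$. Integrating (11) along the segment between the two vectors of logarithms gives two facts.

- **(a)** $|\Delta_r-\Delta_r^\Sigma|\le Cp$ for all $r<r_0$.
- **(b)** If $\max_{r<j\le r_0}|\ln(v_j/v_j^\Sigma)|\to0$, then $(\Delta_r+2k)/(\Delta_r^\Sigma+2k)\to1$.

**Step 2: transfer between sample and population.** Fix $w$ with $|w|<\delta_0$. We claim that, along any subsequence,
$$\min_{r<r_0}\frac{Q_r}{\ln n}<w\quad\Longrightarrow\quad\limsup\ \min_{r<r_0}\frac{Q_r^\Sigma}{\ln n}\le w,\tag{12}$$
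and that the same holds with $Q$ and $Q^\Sigma$ exchanged. The two proofs are identical, because $\ell_j\asymp\lambda_j$ uniformly in $j\le r_0$.

If $Q_r<w\ln n$ for some $r$ with $k\ge p(\ln n)^{-2/3}$, then (a) proves the claim. Assume that there is no such $r$, and put $k_0=r_0\wedge\lfloor p(\ln n)^{-1/3}\rfloor$.

If $k_0<r_0$, then $\Delta_{r_0-k_0}\ge\delta_0k_0\ln n$. Since $\Delta_r\le p\ln(Cv_{r+1})$ for every $r$, we get
$$\lambda_{r_0-k_0}\ge\exp\{\delta(\ln n)^{2/3}\}.$$
This is trivially true if $k_0=r_0$.

Let $r$ minimize $\mathcal C(r)+wr\ln n$ over $0\le r\le r_0$. Then $r<r_0$ and $Q_r<w\ln n$. Hence $k<p(\ln n)^{-2/3}$, so $k\le k_0$, and
$$\Delta_r\le Ck\ln n\le Cp(\ln n)^{1/3}.$$
By (6) or (10), $\Delta_r\ge p_0\{\ln(s_r/s_{r_0})-1\}$. Thus $s_r\le\exp\{C(\ln n)^{1/3}\}$.

The gain in fit from $r$ to $r+1$ is at least $g(\ell_{r+1}/s_r)$ for BIC, and at least $\ell_{r+1}/s_r$ for the ICs. By minimality of $r$, this gain is at most $C\ln n$. So $\ell_{r+1}\le Cs_r\ln n$, and
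$$\lambda_{r+1}\le\exp\{C(\ln n)^{1/3}\}=o(\lambda_{r_0-k_0}).$$
Lemma 2 now gives $\ell_j/\lambda_j\to1-c\alpha$ uniformly in $r<j\le r_0$. By (1) with $h=\alpha$, we also have $s_{r_0}/s_{r_0}^\Sigma\to1-c\alpha$. The two factors cancel in $v_j/v_j^\Sigma$, so (b) applies. Since $\Delta_r=O(k\ln n)$, it yields $Q_r-Q_r^\Sigma=o(\ln n)$. This proves (12).

**Step 3: conclusion.** If $L^+>0$, take $0<w<L^+\wedge\delta_0$. By (12), eventually $\min_{r<r_0}Q_r\ge w\ln n>0$. Together with Part II, this gives strong consistency.

If $L^+<0$, take $L^+\vee(-\delta_0)<w<0$. There is a nonrandom subsequence on which $\min_{r<r_0}Q_r^\Sigma<w\ln n$. By the exchanged form of (12), almost surely $\hat r\ne r_0$ eventually along this subsequence. ∎

## Appendix B. Proofs for Section 5

### B.1. Proofs of the corollaries

*Proof of Corollary 1.* When $\alpha=\theta=0$, both index sets for $\bar L$ are empty. Also $\sigma=\sigma_\theta=\mu_H$ and $c\{1+\eta(x)\}=\kappa(x/\mu_H)$. This gives parts 1 and 2.

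For part 3, note that $\nu_r\to\nu$ uniformly in $r<r_0$. The upper bound on $L^+$ follows from $\Delta_{r_0-1}^\Sigma\le v_{r_0}^\Sigma$.

For the lower bound, the derivatives computed for (11) show that lowering the largest $v_j$ does not increase $\Delta_r$. We may therefore replace every $v_j^\Sigma$ by $v=v_{r_0}^\Sigma\wedge K\ln n$. Then $kv/p\to0$, and (10) gives $\Delta_r^\Sigma/k\ge v-o(\ln n)$ uniformly in $r$. Let $K\to\infty$. ∎

*Proof of Corollary 2.* With equal $v_j$, both expressions in (10) are concave in $k$ and vanish at $k=0$. Also, $\nu_r$ is nondecreasing in $k$. So $Q_r^\Sigma$ is smallest at $r=0$, and evaluating (10) there gives part 1.

In part 2 the same evaluation gives
$$L^+=\frac\gamma\alpha-\nu\quad\text{(ICs)},\qquad L^+=\frac{(1-\alpha)\gamma}{\alpha}-c\Big(1-\frac\alpha2\Big)\quad\text{(BIC)}.$$
In part 3, $H^\circ=(1-\alpha)\delta_0+\alpha\delta_1$, so $a^\circ=(1-\sqrt{c\alpha})^2$. ∎

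### B.2. Proof of Theorem 2

It suffices to take $q=p-1$. Since $\alpha=0$, we have $L^+=L(a)$, and we must show that $L^-<0$. Here $X\ge0=X(b)$ and $\eta(b)\ge0$, by Chebyshev's inequality as in Lemma 3. So it is enough to treat AIC.

Put $y=\sqrt c$ and $x_\pm=(1\pm y)^2$. Then $b=x_+$, and $F$ has density
$$f(t)=\frac{\sqrt{(x_+-t)(t-x_-)}}{2\pi ct}.$$
Parametrize $x\in[x_-,x_+]$ by $\phi=F(x)$, and put $u=x/s(x)$. Differentiation gives $d\Phi/d\phi=g(u)-2c\phi$. Hence
$$J(\phi):=\Phi(x)-\Phi(b)=c(1-\phi^2)-\int_\phi^1g(u)\,d\phi' .$$
The function $\bar L=-J(\phi)/(1-\phi)$ extends continuously to $\phi=1$, with value $L(b)=g(b)-2c$. It therefore suffices to prove that $g(b)<2c$ and that $J>0$ on $[0,1)$.

**Step 1: bounds on $g(u)$.** Let $z=(\sqrt x-\sqrt{x_-})/(\sqrt x+\sqrt{x_-})\in[0,y]$.

The number $u$ is the mean of the decreasing function $x/t$ under the weight $\sqrt{(t-x_-)(x_+-t)}$ on $[x_-,x]$. Multiplying a weight by a decreasing function increases this mean. So $u$ lies between the means under the weights $\sqrt{t-x_-}$ and $\sqrt{(t-x_-)(x-t)}$. Computing these two means gives
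$$\frac{3(1+z)^2}{4z}\Big\{1-(1-z)\frac{\arctan\sqrt z}{\sqrt z}\Big\}\le u\le(1+z)^2 .$$
Since $\arctan\sqrt z/\sqrt z\le1-z/3+z^2/5$, the left side is at least
$$1+\tfrac85z+\tfrac7{20}z^2-\tfrac1{10}z^3+\tfrac3{20}z^4\ \ge\ 1+\tfrac85z+\tfrac14z^2\ \ge\ (1+\tfrac23z)^2 .$$

Next, $g((1+z)^2)=z^2\varkappa(z)$, where $\varkappa(z)=1+2\int_0^1w(1+zw)^{-1}dw$ is convex and decreasing. We have
$$\varkappa(0)=2,\qquad \varkappa(\tfrac23)=4-\tfrac92\ln\tfrac53>\tfrac{27}{16},\qquad \varkappa(1)=3-2\ln2<\tfrac{13}8 .$$
Therefore
$$\tfrac34z^2\le g(u)\le z^2\big(2-\tfrac38z\big).\tag{13}$$
At $z=y$ this gives $g(b)<2c$.

**Step 2: bounds on $z$.** We have $(x_+-t)(t-x_-)=4ct-(t-1+c)^2\le4ct$. So the density of $\sqrt t$ under $F$ is at most $2/(\pi y)$. With $\rho=1-\phi$, it follows that
$$1-y+\tfrac{\pi}2y\phi\le\sqrt x\le1+y-\tfrac32y\rho .$$
Consequently,
$$\frac{\phi}{\phi+d}\le z\le y\,\omega,\qquad d=\frac{4(1-y)}{\pi y},\qquad \omega=1-\tfrac34(1-y)\rho .\tag{14}$$

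**Step 3: the range $0<\rho\le3/8$.** Here $\omega\ge(23+9y)/32$. On $[\omega,1]$, the derivative of $w\mapsto w^2(2-\tfrac38yw)$ is at least
$$\frac{(23+9y)(32-9y)}{256}\ge\frac{23}8.$$
By (13) and (14), $g(u)/c\le2-\tfrac38y-\tfrac{69}{32}(1-y)\rho$. Integrating,
$$\int_\phi^1g(u)\,d\phi'\le c\rho\Big\{2-\tfrac38y-\tfrac{69}{64}(1-y)\rho\Big\}<c\rho(2-\rho)=c(1-\phi^2).$$
Thus $J(\phi)>0$.

**Step 4: the range $0\le\phi\le5/8$.** The identity $\int\ln t\,dF=-1-\frac{1-c}c\ln(1-c)$, given in [4], yields
$$J(0)=(1-c)\sum_{i\ge1}\frac{c^i}{i+1}=(1-y)\sum_{j\ge2}\frac{y^j}{\lfloor j/2\rfloor+1}\ge(1-y)\sum_{j\ge2}\frac{2y^j}{j+2}.$$
Put $z_0=y\sqrt{5/6}$. Using $c\phi^2\le\frac58c\phi$, then (13) and (14), we get
$$
\begin{aligned}
J(0)-J(\phi)&=c\phi^2-\int_0^\phi g(u)\,d\phi'
\le\frac34\int_0^\infty\Big\{z_0^2-\frac{t^2}{(t+d)^2}\Big\}_+dt\\
&=\frac{3d}2\int_0^{z_0}\frac{w^2\,dw}{1-w}
\le\frac6\pi\Big(\frac56\Big)^{3/2}(1-y)\sum_{j\ge2}\frac{y^j}{j+1}.
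\end{aligned}
$$
The constant $\frac6\pi(\frac56)^{3/2}$ is smaller than $3/2$, and $\frac{3}{2(j+1)}\le\frac2{j+2}$ for $j\ge2$. Hence $J(0)-J(\phi)<J(0)$, that is, $J(\phi)>0$.

Steps 3 and 4 give $L^-<0$, and Theorem 1 completes the proof. ∎
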